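# Sharp regularization thresholds for a regularized inexact interior-point method for linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornelis and Vanroose proved that their regularized inexact interior-point method terminates if the primal and dual regularization parameters $\rho$ and $\delta$ are small enough. We determine how small they must be as the tolerances shrink in proportion to $\epsilon$. The result covers every strictly feasible linear program with nonzero right-hand side and nonconstant objective, for $\rho,\delta\in[0,1]$ and the remaining parameters fixed. Termination from all starting points requires $\rho=O(\epsilon)$ exactly when the primal solution is not unique, and $\delta=O(\epsilon)$ exactly when the optimal dual slack is not unique. Below the thresholds, $O(\log(1/\epsilon))$ iterations suffice. A constant factor above a threshold of order $\epsilon$, there is a starting point from which every run needs $\Omega(\rho/\epsilon)$, respectively $\Omega(\delta/\epsilon)$, iterations, and the standard step rules never terminate. Consequently, for constraints of full row rank, regularization that guarantees termination cannot improve the order of the condition number of the Newton matrix. Finally, for centering parameters at most $1/100$ and a sufficiently wide neighborhood, we construct one program and one strictly feasible starting point on which the method, with exact solves, stalls for arbitrarily small values of $\rho$.

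## 1. Introduction

Our subject is the pair of linear programs

$$
\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+z=c,\ z\ge 0\}, \tag{1.1}
$$

where $A\in\mathbb R^{m\times n}$. The progress of a primal-dual method is measured by

$$
r_p=Ax-b,\qquad r_d=A^Ty+z-c,\qquad \mu=x^Tz/n .
$$

A regularized interior-point method obtains its search directions from the matrix

$$
J=\begin{pmatrix}A&\delta I&0\\-\rho I&A^T&I\\ Z&0&X\end{pmatrix},\qquad X=\operatorname{diag}(x),\quad Z=\operatorname{diag}(z).
$$

The terms $\rho I$ and $\delta I$ protect against rank deficiency and against ill-conditioning near the solution [1]. For this purpose one would like to keep them fixed while $\mu$ tends to zero.

Friedlander and Orban [8] interpret these terms as proximal terms and prove convergence under boundedness assumptions. Pougkakiotis and Gondzio [13] obtain polynomial complexity with regularization proportional to $\mu$, and the central path of [6] uses the same proportionality. Cipolla and Gondzio [3], and with inexact solves Cipolla, Gondzio and Zanetti [4], allow fixed parameters by running the interior-point method inside an outer proximal loop.

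Cornelis and Vanroose [5] use a single loop. They insert $J$ into Korzak's inexact version [12] of the Kojima–Megiddo–Mizuno method [11] and prove finite termination for sufficiently small $\rho$ and $\delta$. Their proof asks that both be bounded by multiples of the tolerances. In one of their experiments, however, $\rho=\delta=10^{-6}$ yields double precision accuracy. This raises the question whether their theorem holds with a threshold independent of the tolerances.

We answer this question for each strictly feasible program with $b\ne0$ and $c\notin\operatorname{range}A^T$. Termination from all starting points forces $\rho$ to shrink with the tolerance if and only if the optimal $x$ is not unique. It forces $\delta$ to shrink if and only if the optimal $z$ is not unique. In both cases the linear dependence is sharp (Theorems 3.3 and 4.2). For $A$ of full row rank, these are precisely the programs on which the unregularized matrix $J$ becomes ill-conditioned (Corollary 4.3).

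The cause of failure is as follows. Once $\mu\ll\rho$, the iterate $x$ hardly moves along the optimal face. The matching dual slacks are then drawn towards a multiple of $\mu/x_i$. Away from the analytic center of the face, this creates a dual residual that no choice of $y$ can remove, and the neighborhood blocks further progress.

The starting point in this lower bound depends on the tolerance. Theorem 5.1 shows, for a restricted range of parameters, that fixing the starting point does not help either. Stalling of interior-point methods is known in nonconvex programming [15]. We know of no earlier necessary condition on the regularization in this method, nor of a characterization by uniqueness of the solutions.

Section 2 recalls the algorithm. Section 3 proves the sufficient condition and Section 4 the matching lower bound. Section 5 constructs the example with a fixed starting point, and Section 6 concludes.

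## 2. Description of the algorithm

The parameters of [5] are $\gamma\in(0,1)$, $\gamma_p,\gamma_d,\omega>0$, $0<\beta<\beta_2<\beta_3<1$ and $\tau_1,\tau_2\in(1-\beta,1]$. The centering parameter $\beta$ is called $\beta_1$ there. An *approximate solution* is a point with

$$
(x,z)\ge0,\qquad n\mu\le\epsilon,\qquad \|r_p\|\le\epsilon_p,\qquad \|r_d\|\le\epsilon_d .
$$

The neighborhood $\mathcal N$ consists of the points with $(x,z)>0$ and

$$
x_iz_i\ge\gamma\mu\ \text{ for all } i,\qquad \|r_p\|\le\max\{n\mu/\gamma_p,\epsilon_p\},\qquad \|r_d\|\le\max\{n\mu/\gamma_d,\epsilon_d\}. \tag{2.1}
$$

We write $e$ for a vector of ones. Products $\circ$ and quotients of vectors are taken componentwise.

**Algorithm 1** ([5]). Start in $\mathcal N$ and repeat the following steps.

1. Stop if the iterate is an approximate solution or if $\|(x,z)\|_1>\omega$.
2. Choose a direction with $J(\Delta x,\Delta y,\Delta z)=(f_p-r_p,\ f_d-r_d,\ \beta\mu e-Xz)$, where $\|f_p\|\le(1-\tau_1)\|r_p\|$ and $\|f_d\|\le(1-\tau_2)\|r_d\|$.
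3. Let $\alpha^*$ be the longest common step that keeps $(x,z)\ge0$. Stop if this step gives an approximate solution.
4. Let $\bar\alpha\in[0,1]$ be maximal such that every common step $\alpha\in[0,\bar\alpha]$ stays in $\mathcal N$ and gives $\mu(\alpha)\le(1-\alpha(1-\beta_2))\mu$.
5. Take steps $\alpha_p\in[0,1]$ in $x$ and $\alpha_d\in[0,1]$ in $(y,z)$ such that the new point lies in $\mathcal N$ and $\mu^+\le(1-\bar\alpha(1-\beta_3))\mu$.

A *run* is any sequence of permitted choices. We call a run *standard* if each iteration either takes $\alpha_p=\alpha_d=\bar\alpha$ or achieves $\mu^+\le(1-\alpha^*(1-\beta_3))\mu$. The step rule implemented in [5] produces standard runs. The pair $(\rho,\delta)$ is *safe* for given tolerances if every run from every starting point in $\mathcal N$ terminates.

Along a direction from step 2, the residuals are

$$
r_p(\alpha)=(1-\alpha)r_p+\alpha(f_p-\delta\Delta y),\qquad r_d(\alpha)=(1-\alpha)r_d+\alpha(f_d+\rho\Delta x). \tag{2.2}
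$$

Sections 3 and 4 use the following setting.

**Hypothesis 2.1.** The pair (1.1) has a feasible point with $(x,z)>0$, and $b\ne0$, $c\notin\operatorname{range}A^T$. The program, the parameters above and the ratios $\epsilon_p/\epsilon$, $\epsilon_d/\epsilon$ are fixed, with $\omega\ge\omega_0$ as defined below. We let $\epsilon\in(0,1]$ and $\rho,\delta\in[0,1]$ vary.

Constants, including those in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, depend only on the fixed data. They do not depend on $\epsilon,\rho,\delta$ or the run.

We may assume that $A$ has full row rank. Indeed, let the columns of $U$ be an orthonormal basis of $\operatorname{range}A$. The maps $y\mapsto U^Ty$ and $y\mapsto Uy$ carry runs for $(A,b,c)$ to runs for $(U^TA,U^Tb,c)$ and back. They preserve $x$, $z$ and the residual norms.

For any point $(x,y,z)$ and any feasible point $(x',y',z')$, expanding $(x-x')^T(z-z')$ gives

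$$
x^Tz'+z^Tx'=n\mu+(x')^Tz'-(x-x')^Tr_d+(y-y')^Tr_p. \tag{2.3}
$$

Take $(x',z')>0$ and use $\|y\|=O(1+\|z\|+\|r_d\|)$. This gives a number $\omega_0$, depending only on the program, such that $\|(x,z)\|_1\le\omega_0$ whenever $(x,z)\ge 0$ and $\mu,\|r_p\|,\|r_d\|$ are sufficiently small. Thus the second test in step 1 is never met in $\mathcal N$ when $\mu$ and $\epsilon$ are small.

Fix a strictly complementary solution $(x^*,y^*,z^*)$, and let $B$ and $N$ be the supports of $x^*$ and $z^*$. Both are nonempty by Hypothesis 2.1. Put $\chi_p=1$ if $\ker A_B\neq\{0\}$ and $\chi_d=1$ if $\ker A_B^T\ne\{0\}$, and set these numbers to zero otherwise. Then $\chi_p=1$ means that the optimal $x$ is not unique, and $\chi_d=1$ means that the optimal $z$ is not unique.

## 3. Convergence analysis

Call a point of $\mathcal N$ *live* if step 1 does not stop there. The first lemma uses a classical argument, see [9, 16].

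**Lemma 3.1.** *At live points, $\mu=\Omega(\epsilon)$ and $\|r_p\|+\|r_d\|=O(\mu)$. Moreover, $x_i=\Theta(1)$ and $z_i=\Theta(\mu)$ for $i\in B$, while $x_i=\Theta(\mu)$ and $z_i=\Theta(1)$ for $i\in N$.*

*Proof.* A point of $\mathcal N$ with $n\mu\le\min\{\epsilon,\gamma_p\epsilon_p,\gamma_d\epsilon_d\}$ is an approximate solution. Hence $\mu=\Omega(\epsilon)$, and (2.1) bounds the residuals. Since $x$ and $z$ are bounded, so are $\mu$ and $y$. Applying (2.3) to $(x^*,y^*,z^*)$ gives $x_N=O(\mu)$ and $z_B=O(\mu)$. The lower bounds follow from $x_iz_i\ge\gamma\mu$. ∎

In [5] the directions are bounded through an estimate for the regularized matrix [2], without tracking the dependence on $\rho$ and $\delta$. We need this dependence explicitly.

**Lemma 3.2.** *At a live point, suppose that $J(\Delta x,\Delta y,\Delta z)=O(\mu)$. Then*

$$
\|\Delta x\|=O\Big(\mu+\frac{\chi_p\,\mu}{\mu+\rho}\Big),\qquad \|\Delta y\|+\|\Delta z\|=O\Big(\mu+\frac{\chi_d\,\mu}{\mu+\delta}\Big),
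$$

*and $\Delta x_i=O(x_i)$, $\Delta z_i=O(z_i)$ for all $i$. In particular, these bounds hold for every direction in step 2.*

*Proof.* Put $\sigma_p=\mu+\rho$, $\sigma_d=\mu+\delta$ and $D=X^{-1}Z+\rho I$. The diagonal of $D$ is $\Theta(\sigma_p)$ on $B$ and $\Theta(1/\mu)$ on $N$. Eliminating $\Delta z$ gives $\Delta x_N=D_N^{-1}A_N^T\Delta y+O(\mu)$ and

$$
D_B\Delta x_B-A_B^T\Delta y=O(\mu),\qquad A_B\Delta x_B+W\Delta y=O(\mu), \tag{3.1}
$$

where $W=\delta I+A_ND_N^{-1}A_N^T$. We have $\|W\|=O(\sigma_d)$. By full row rank, $v^TWv=\Omega(\sigma_d)\|v\|^2$ for $v\in\ker A_B^T$.

Decompose orthogonally $\Delta x_B=x'+x''$ and $\Delta y=y'+y''$, where $x'$ and $y'$ are the projections onto $\ker A_B$ and $\ker A_B^T$. Multiplying the equations (3.1) by $(x')^T$ and $(y')^T$, respectively, yields

$$
\sigma_p\|x'\|=O(\mu+\sigma_p\|x''\|),\qquad \sigma_d\|y'\|=O(\mu+\sigma_d\|y''\|). \tag{3.2}
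$$

Since $\|y''\|=O(\|A_B^T\Delta y\|)$ and $\|x''\|=O(\|A_B\Delta x_B\|)$, it follows that

$$
\|y''\|=O(\mu+\sigma_p\|x''\|),\qquad \|x''\|=O(\mu+\sigma_d\|y''\|). \tag{3.3}
$$

Both $\sigma_p$ and $\sigma_d$ are bounded. If one of them is below a suitable constant, (3.3) gives $\|x''\|+\|y''\|=O(\mu)$.

Otherwise both are $\Theta(1)$, and (3.2), (3.3) give $\|\Delta y\|=O(\mu+\|\Delta x_B\|)$. From (3.1) we also have

$$
\Delta x_B^TD_B\Delta x_B+\Delta y^TW\Delta y=O(\mu)(\|\Delta x_B\|+\|\Delta y\|).
$$

Thus $\|\Delta x_B\|=O(\mu)$, and again $\|x''\|+\|y''\|=O(\mu)$.

Now (3.2) gives the stated bounds on $\Delta x_B$ and $\Delta y$. In particular both are $O(1)$, so $\Delta x_N=O(\mu)$ and $\Delta x_i=O(x_i)$. The second block row of $J$ gives the bound on $\|\Delta z\|$, because $\rho\|\Delta x\|=O(\mu)$. The third gives $\Delta z_i/z_i=-\Delta x_i/x_i+O(1)$. ∎

**Theorem 3.3.** *Under Hypothesis 2.1 there is a constant $C_0$ such that, if*

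$$
\rho\le\epsilon^{\chi_p}/C_0\qquad\text{and}\qquad\delta\le\epsilon^{\chi_d}/C_0,
$$

*then every run terminates within $O(\log(2/\epsilon))$ iterations.*

*Proof.* We insert Lemma 3.2 into the step-length argument of [5, 11]. At a live point, Lemmas 3.1 and 3.2 give $\rho\|\Delta x\|+\delta\|\Delta y\|=O(\mu/C_0)$. For large $C_0$ we therefore have

$$
\gamma_d\rho\|\Delta x\|\le\tfrac12(\beta+\tau_2-1)n\mu,\qquad \gamma_p\delta\|\Delta y\|\le\tfrac12(\beta+\tau_1-1)n\mu .
$$

Lemma 3.2 also gives

$$
x_i(\alpha)z_i(\alpha)=(1-\alpha)x_iz_i+\alpha\beta\mu+O(\alpha^2\mu),\qquad \mu(\alpha)=(1-\alpha+\alpha\beta)\mu+O(\alpha^2\mu).
$$

Hence positivity, the first condition in (2.1) and the descent condition in step 4 hold for all $\alpha$ below a positive constant.

By (2.2), $\|r_d(\alpha)\|\le(1-\alpha\tau_2)\|r_d\|+\alpha\rho\|\Delta x\|$. If $\gamma_d\|r_d\|\le n\mu$, then

$$
n\mu(\alpha)-\gamma_d\|r_d(\alpha)\|\ge\tfrac12\alpha(\beta+\tau_2-1)n\mu-O(\alpha^2\mu),
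$$

which is nonnegative for $\alpha$ below a positive constant. Otherwise $n\mu/\gamma_d<\|r_d\|\le\epsilon_d$. Then $\rho\|\Delta x\|\le\tau_2\epsilon_d$, so $\|r_d(\alpha)\|\le\epsilon_d$. The same argument applies to $r_p$.

Thus $\bar\alpha=\Omega(1)$, and $\mu$ decreases geometrically. Since $\mu=O(1)$ and $\mu=\Omega(\epsilon)$ at live points, the claim follows. ∎

## 4. A matching lower bound

Let $T_p$ be the orthogonal projector onto $\ker A_B$. Let $T_d=\Pi A_N$, where $\Pi$ is the orthogonal projector onto $\ker A_B^T$. We treat two cases together, using the following notation.

| Case | $\sigma$ | $\xi$ | $\zeta$ | $T$ | $r$ | $R$ |
|---|---|---|---|---|---|---|
| $\chi_p=1$ | $\rho$ | $x_B$ | $z_B$ | $T_p$ | $r_d$ | $n/\gamma_d$ |
| $\chi_d=1$ | $\delta$ | $z_N$ | $x_N$ | $T_d$ | $r_p$ | $n/\gamma_p$ |

Since $c_B=A_B^Ty^*$ and $b=A_Bx_B^*$, every point satisfies

$$
\|r\|\ge\|T\zeta\|. \tag{4.1}
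$$

In the variable $\xi$, the relevant optimal face is $\mathcal F=\{\xi\ge0:\xi-\xi^*\in\operatorname{range}T^T\}$. It has positive dimension, and it is bounded by strict feasibility. Its analytic center $\xi^c$, the maximizer of $\sum_i\log\xi_i$, satisfies $T(e/\xi^c)=0$.

**Lemma 4.1.** *There are a positive $\bar\xi\in\mathcal F$ and a vector $w$ with $\gamma e<w<e$ such that*

$$
\|T(w/\bar\xi)\|<R<\gamma\|T(e/\bar\xi)\|. \tag{4.2}
$$

*For every sufficiently small $t>0$ there is a point, lying in $\mathcal N$ for all tolerances, with $\xi=\bar\xi+O(t)$, $\bar\xi\circ\zeta=tw$ and $\mu=t(1+O(t))$.*

*Proof.* Put $g(\xi)=T(e/\xi)$, and move $\xi$ along a segment from $\xi^c$ to the relative boundary of $\mathcal F$. Write $\xi^c-\xi=T^Tv$ with $v$ bounded. Then $v^Tg(\xi)=\sum_i(\xi_i^c/\xi_i-1)\to\infty$. Since $g(\xi^c)=0$, there is a last point $\xi'$ on the segment with $\gamma\|g(\xi')\|=R$.

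The vector $T^Tg(\xi')$ is nonzero and parallel to $\mathcal F$. As $\mathcal F$ is bounded, this vector has a negative entry, say the $j$th. At $w=\gamma e$,

$$
\frac{\partial}{\partial w_j}\,\tfrac12\|T(w/\xi')\|^2=\gamma\,(T^Tg(\xi'))_j/\xi_j'<0 .
$$

By continuity, some $w$ with $\gamma e<w<e$ has $\|T(w/\xi')\|<R$. Taking $\bar\xi$ slightly beyond $\xi'$ gives (4.2).

Complete $\bar\xi$ to a strictly complementary solution $(\bar x,\bar y,\bar z)$, using the analytic center of the other optimal face. Extend $w$ to $\bar w\in\mathbb R^n$ by equal entries, chosen so that $e^T\bar w=n$. These entries exceed $1$. With $\dagger$ denoting the pseudoinverse, set

$$
z_B=t\bar w_B/\bar x_B,\qquad x_N=t\bar w_N/\bar z_N,
$$

$$
x_B=\bar x_B-A_B^\dagger A_Nx_N,\qquad y=\bar y-(A_B^T)^\dagger z_B,\qquad z_N=c_N-A_N^Ty .
$$

Then $x_iz_i=t\bar w_i(1+O(t))$, $r_p=T_dx_N$ and $r_d=(T_pz_B,0)$. The residual $r$ has norm $t\|T(w/\bar\xi)\|$. The other residual vanishes by the choice of the analytic center. Hence (2.1) holds for small $t$. ∎

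**Theorem 4.2.** *Assume Hypothesis 2.1. Let $\chi_p=1$ and $\sigma=\rho$, or let $\chi_d=1$ and $\sigma=\delta$. There is a constant $C_1$ with the following property. For every $\epsilon\le1/C_1$ there is a starting point in $\mathcal N$, with $\mu_0=\Theta(\epsilon)$ and independent of $(\rho,\delta)$, such that whenever $\sigma\ge C_1\epsilon$:*

*(a) every run from this point takes $\Omega(\sigma/\epsilon)$ iterations;*

*(b) no standard run from this point terminates.*

*Proof.* Start at the point of Lemma 4.1 with $t=C_2\epsilon$, and suppose that $t\le\eta\sigma$. Here $C_2\ge1$ is a large constant and $\eta>0$ a small one. The implied constants in the induction below depend on neither. Note that $t\le\eta$, $\mu_0\ge t/2$ and $\mu_j\le\mu_0\le2t$.

Let $\theta_j$ and $\alpha_j$ be the step lengths applied to $\xi$ and $\zeta$ in iteration $j$, and put $V_k=\sum_{j<k}\theta_j\mu_j$. Define $\kappa>0$ and $\kappa_1>0$ by

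$$
\gamma\|T(e/\bar\xi)\|=(1+2\kappa)R,\qquad \kappa_1=\frac{\gamma}{2n}\exp\Big(-\frac{6n}{\beta\gamma\kappa}\Big).
$$

We prove the following claim by induction on $k$:

$$
\text{if } V_k\le\eta\sigma, \text{ then } \mu_k\ge\kappa_1t \text{ and iteration } k \text{ does not stop.} \tag{4.3}
$$

Assume that $V_k\le\eta\sigma$ and that the conclusion holds for all $j<k$.

*The variable $\xi$ barely moves.* By Lemma 3.2, $\|\Delta\xi^j\|=O(\mu_j/\sigma)=O(\eta)$ for $j<k$. The bound on $V_k$ then gives $\xi^j=\bar\xi+O(\eta)$ for $j\le k$. The third block of the Newton system reads $\xi^j\circ(\zeta^j+\Delta\zeta^j)=\beta\mu_je-\zeta^j\circ\Delta\xi^j$. Since $\zeta^j=O(\mu_j)$, we obtain

$$
\bar\xi\circ(\zeta^j+\Delta\zeta^j)=\beta\mu_j(e+O(\eta)). \tag{4.4}
$$

Consequently, for $j\le k$,

$$
\bar\xi\circ\zeta^j=\phi_jw+\psi_j(e+O(\eta)), \tag{4.5}
$$

where

$$
\phi_0=t,\quad \psi_0=0,\quad \phi_{j+1}=(1-\alpha_j)\phi_j,\quad \psi_{j+1}=(1-\alpha_j)\psi_j+\alpha_j\beta\mu_j .
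$$

The error in (4.5) is a weighted average of the errors in (4.4), so it does not accumulate. For small $\eta$, (4.5) implies

$$
n\mu_j\ge\gamma\phi_j/2\qquad(j\le k). \tag{4.6}
$$

*The neighborhood bounds $\psi_k/\phi_k$.* If $k\ge1$, then (4.4) and $\xi^{k-1}\circ\zeta^{k-1}\ge\gamma\mu_{k-1}e$ give $n\mu_k\ge\frac12\min\{\gamma,\beta\}\mu_{k-1}$. Thus $\mu_k=\Omega(t)$, which also holds for $k=0$. For large $C_2$, the maxima in (2.1) are therefore attained by their first terms, and $\|r^k\|\le R\mu_k$.

Combine this with (4.1), (4.2) and (4.5) to get the first inequality below. The second follows from (4.5), $w<e$ and $x_iz_i\ge\gamma\mu$:

$$
(1+2\kappa-O(\eta))\psi_k-\phi_k\ \le\ \gamma\mu_k\ \le\ (1+O(\eta))(\phi_k+\psi_k).
$$

For small $\eta$ it follows that $\kappa\psi_k\le3\phi_k$ and $\phi_k>0$. In particular $\alpha_j<1$ for all $j<k$.

*A bounded ratio prevents progress.* By (4.6),

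$$
\frac{\psi_{j+1}}{\phi_{j+1}}-\frac{\psi_j}{\phi_j}=\frac{\alpha_j}{1-\alpha_j}\,\frac{\beta\mu_j}{\phi_j}\ge\frac{\beta\gamma}{2n}\log\frac{\phi_j}{\phi_{j+1}} .
$$

Summation gives $\phi_k\ge t\exp(-6n/(\beta\gamma\kappa))$, so $\mu_k\ge\kappa_1t$ by (4.6). For large $C_2$ this implies $n\mu_k>\epsilon$. The test involving $\omega$ is not met, because $\mu_k$ and $\epsilon$ are $O(\eta)$. Hence iterate $k$ is live, and (4.4) also holds for $j=k$.

*Step 3 does not stop.* For an index with $x_iz_i\ge\mu$ we have $\Delta x_i/x_i+\Delta z_i/z_i\le\beta-1$. Thus $\alpha^*\le2/(1-\beta)$. The point tested in step 3 has $\xi=\bar\xi+O(\eta)$ and

$$
\bar\xi\circ\zeta=(1-\alpha^*)\phi_kw+\psi e+O(\eta t),\qquad \psi=\beta\mu_k+(1-\alpha^*)(\psi_k-\beta\mu_k).
$$

Since $|\psi_k-\beta\mu_k|\le2t=O(\phi_k)$, we have $|\psi|+|1-\alpha^*|\phi_k=\Omega(t)$. By (4.2) and $w>\gamma e$, the vectors $w$ and $e$ are linearly independent. Hence $\|\bar\xi\circ\zeta\|=\Omega(t)$ for small $\eta$. The tested point is nonnegative, so it has $x^Tz=\Omega(t)$, which exceeds $\epsilon$ for large $C_2$. This proves (4.3).

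Fix $\eta$ and $C_2$, and take $C_1\ge C_2/\eta$. Since $V_k\le2tk$, no iteration with $k\le\eta\sigma/(2t)$ stops. This is (a).

At live points $\alpha^*=\Omega(1)$ by Lemma 3.2. In a standard run we therefore have $\theta_j\mu_j=O(\mu_j-\mu_{j+1})$, and so $V_k=O(t)$. For large $C_1$, (4.3) applies to every $k$. This is (b). ∎

Theorems 3.3 and 4.2 identify the safe pairs in $[0,1]^2$, up to constant factors, as the rectangle $[0,\epsilon^{\chi_p}]\times[0,\epsilon^{\chi_d}]$. This limits what safe regularization can do for the linear algebra.

**Corollary 4.3.** *Assume Hypothesis 2.1, let $A$ have full row rank, and let $(\rho,\delta)$ be safe. At every live point,*

$$
\operatorname{cond}J=\Theta\big(\mu^{-\max\{\chi_p,\chi_d\}}\big).
$$

*If $\chi_p=\chi_d=1$, the normal matrix $A(X^{-1}Z+\rho I)^{-1}A^T+\delta I$ has condition number $\Theta(\mu^{-2})$. These are the same orders as for $\rho=\delta=0$.*

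*Proof.* We have $\|J\|=\Theta(1)$, and Lemma 3.2 gives the upper bound on $\|J^{-1}\|$.

If $\chi_p=1$, then Theorem 4.2 and Lemma 3.1 give $\rho=O(\mu)$. A unit vector $v\in\ker A$ supported on $B$ then satisfies $J(v,0,0)=(0,-\rho v,Zv)=O(\mu)$.

If $\chi_d=1$, then likewise $\delta=O(\mu)$. A unit vector $v\in\ker A_B^T$ satisfies $J(0,v,-A^Tv)=(\delta v,0,-XA^Tv)=O(\mu)$.

When both hold, the diagonal of $(X^{-1}Z+\rho I)^{-1}$ is $\Theta(1/\mu)$ on $B$ and $\Theta(\mu)$ on $N$. Since $A_B\ne0$ and $\ker A_B^T\neq\{0\}$, the extreme eigenvalues of the normal matrix are $\Theta(1/\mu)$ and $\Theta(\mu)$. ∎

## 5. An example with a fixed starting point

One could still hope for a threshold that depends on the starting point but not on the tolerances. The next theorem rules this out in general, even for exact solves.

**Theorem 5.1.** *Let $\beta\le1/100$. There is $\gamma_0>0$, depending only on $\beta$, with the following property. For every choice of the parameters with $\gamma\le\gamma_0$ and $\omega\ge2$, there are a linear program, a strictly feasible starting point in $\mathcal N$, and constants $\rho_0,\kappa_0>0$ such that the following holds. Suppose that*

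$$
\rho\in\bigcup_{j\ge0}\,[\,3\rho_0\beta^{4j},\,4\rho_0\beta^{4j}\,],\qquad 0\le\delta\le\rho,\qquad \epsilon,\epsilon_d\le\kappa_0\rho .
$$

*Then the run with exact directions and $\alpha_p=\alpha_d=\bar\alpha$ never terminates. It reaches a point with $\mu=\Theta(\rho)$ at which step 5 permits only $\alpha_p=\alpha_d=0$ along the exact direction.*

Thus, on this one instance, every small tolerance $\epsilon=\epsilon_d$ admits a failing choice $\rho=\delta=O(\epsilon)$.

To prove the theorem we keep the iterates away from the analytic center for arbitrarily long. Conditions under which unregularized iterates converge are given in [14]. We use instead a periodic motion along the optimal face, and show that it survives until the regularization takes effect. Like [7], we steer the method with repeated redundant constraints.

### 5.1. Construction of the linear program

Let $0<p<q$ satisfy $p^2+q^2=1$ and $q^2-p^2=\beta^2pq$. Put $S=(p+q)/\beta$ and $s=(q-p)/\beta$. Then

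$$
Ss=pq,\qquad 0.707<p<q<0.708,\qquad s\le0.36\beta .
$$

Define $P(t)=t^3-t$ and

$$
\begin{aligned}
u_0&=p,& Q_0(t)&=t^2+(q-s)t-\big(p^2+pq+(q-p)s\big),\\
u_1&=-q,& Q_1(t)&=t^2+(p-S)t-\big(q^2-pq+(p+q)S\big).
\end{aligned}
$$

Extend these by $u_{k+2}=-u_k$ and $Q_{k+2}(t)=Q_k(-t)$. Comparing coefficients gives

$$
(t-p)Q_1=P-SQ_0,\qquad (t+q)Q_2=P+sQ_1. \tag{5.1}
$$

Also $Q_0(p)=-qs$, and

$$
Q_0(-q)<Q_0(q)=s\big(\beta(2q+p)-(2q-p)\big)<0,\qquad Q_1(q)<Q_1(-q)=-pS<0 .
$$

We can therefore choose $h\in(q,1)$ such that all $Q_k$ are negative on $[-h,h]$. Choose an integer $M$ so large that all $Q_k$ are positive at $\pm H$, where $H^2=1+M(1-h^2)$.

Put $n=2M+3$ and $B=\{1,\dots,n-1\}$. Let the list $(t_i)_{i\in B}$ contain each of $\pm h$ once and each of $\pm H$ exactly $M$ times. Then

$$
\sum_{i\in B}\frac1{t_i^2-1}=0. \tag{5.2}
$$

Set $v_i=-\operatorname{sign}t_i$ and $\bar x_i=|t_i|$ on $B$, and $v_n=\bar x_n=0$. Let $A$ have orthonormal rows and kernel $\operatorname{span}\{v,e_n\}$, where $e_n$ is the last unit vector. For a scale $\ell\in(0,1]$ to be chosen, put

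$$
b=\ell A\bar x,\qquad c=e_n .
$$

The primal equations say that $x_B=\ell(\bar x_B+uv_B)$ for some scalar $u$. The dual equations are solvable for $y$ exactly when $z_n=1$ and $v^Tz=0$.

We describe a point by its scaled version $\hat w=(\hat x,\hat y,\hat z)$, where

$$
\hat x=(x_B/\ell,\ x_n/\mu),\qquad \hat y=\ell y/\mu,\qquad \hat z=(\ell z_B/\mu,\ z_n).
$$

Scale the result of a full exact step in the same way, but with $\beta\mu$ in place of $\mu$, and call it $(\tilde x,\tilde y,\tilde z)$. With $\lambda=(\delta\mu/\ell^2,\ \rho\ell^2/\mu,\ \rho\mu)$, the Newton system becomes

$$
\begin{gathered}
A_B(\tilde x_B-\bar x_B)=\lambda_1(\hat y-\beta\tilde y),\qquad \beta(A_B^T\tilde y+\tilde z_B)=\lambda_2(\tilde x_B-\hat x_B),\\
\tilde z_n-1=\lambda_3(\beta\tilde x_n-\hat x_n),\qquad \hat z_n(\beta\tilde x_n-\hat x_n)+\hat x_n\tilde z_n=\beta,\\
\hat z_B\circ(\tilde x_B-\hat x_B)+\beta\,\hat x_B\circ\tilde z_B=\beta e .
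\end{gathered} \tag{5.3}
$$

We have $\mu^+=\beta\nu\mu$ with $\nu=\tilde x^T\tilde z/n$. Dividing $\tilde x_n,\tilde y,\tilde z_B$ by $\nu$ gives the next scaled point $F(\hat w,\lambda)$. The map $F$ does not depend on $\ell$. It is smooth near $(\hat w,0)$ for every strictly feasible scaled point $\hat w$, because there (5.3) is nonsingular and $\nu=1$.

Permuting indices with equal $t_i$ preserves $A^TA$, $\bar x$ and $c$. We may thus restrict $F$ to the invariant subspace on which $\hat x$, $A^T\hat y$ and $\hat z$ are constant over such indices.

Within this subspace, let $\mathcal M$ be the set of scaled points that satisfy the primal and dual equations, $\hat x^T\hat z=n$ and $\hat x_n=1$. Its points correspond to pairs $(u,Q)$, with $Q$ a monic quadratic, through

$$
\hat x_i=\operatorname{sign}(t_i)(t_i-u),\qquad \hat z_i=\operatorname{sign}(t_i)\,Q(t_i)/P(t_i)\qquad(i\in B).
$$

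Indeed, (5.2) and the symmetry of the list give $v^T\hat z=0$ and $\bar x^T\hat z=n-1$. These two equations leave exactly two degrees of freedom in $\hat z_B$.

Substitution in (5.3) shows that, when $Q(u)\neq0$, the map $F(\cdot,0)$ acts on $\mathcal M$ by

$$
d=-P(u)/Q(u),\qquad u^+=u+\beta d,\qquad (t-u)Q^+(t)=P(t)+d\,Q(t). \tag{5.4}
$$

This is a damped form of the Jenkins–Traub recurrence [10]. By (5.1) and reflection, the pairs $(u_k,Q_k)$ form an orbit of period four, which we denote by $\hat w_*^k$. Our choice of $h$ and $H$ makes $\hat x$ and $\hat z$ positive on this orbit. The starting point of the example is $\hat w_*^0$ with $\mu_0=\ell^2$.

### 5.2. Effect of the regularization

The perturbation $\lambda_2$ grows by a factor of about $1/\beta$ per step. We show that deviations from the orbit are amplified more slowly than this.

**Lemma 5.2.** *The derivative of the fourth iterate of $F(\cdot,0)$ at $\hat w_*^0$ has spectral radius less than $\beta^{-4}$.*

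*Proof.* One unregularized step gives feasibility, and a second gives $\hat x_n=1$. The derivative therefore maps into the tangent space of $\mathcal M$, and it suffices to study (5.4).

Write $Q(t)=t^2+Yt+Q(0)$ and $a_\pm=Q(\pm1)/Q(0)$. On the orbit $Q(0)\ne0$, and

$$
Q_0(\pm1)=(q-s)(q-p\pm1)\ne0,\qquad Q_1(\pm1)=(p-S)(p+q\pm1)\ne0 .
$$

Hence $u$ and $g_\pm=\log|a_\pm|$ are local coordinates. From $Y=(a_+-a_-)/(a_++a_--2)$ we get

$$
\partial Y/\partial g_\pm=(\pm1-Y)\,Q(\pm1)/2 .
$$

Evaluate (5.4) at the roots of $P$, and compare the coefficients of $t^2$. This splits a step into two successive updates:

$$
g_\pm^+=g_\pm+\log\Big|\frac{u}{u\mp1}\Big|,\qquad u^+=(1-\beta)u+\beta\,Y(g_+^+,g_-^+).
$$

In the maximum norm, the derivative of the first update has norm at most $1+1/(|u|(1-|u|))\le5.84$ on the orbit.

For the second update, the sum $\sum_\pm|\partial Y/\partial g_\pm|$ equals

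$$
\begin{aligned}
(q-s)\big(1-(q-p)(q-s)\big)&\le1 &&\text{at } Q_0 \text{ and } Q_2,\\
(S-p)\big((p+q)(S-p)+1\big)&\le 2.85/\beta^2 &&\text{at } Q_1 \text{ and } Q_3 .
\end{aligned}
$$

Its derivative thus has norm at most $1$ and $2.86/\beta$ in alternate steps. Two consecutive steps have a derivative of norm at most $5.84^2\cdot2.86/\beta<98/\beta<\beta^{-2}$. ∎

**Lemma 5.3.** *Let $0\le\delta\le\rho$ and take full exact steps from the starting point. As long as $\rho\beta^{-k}$ is sufficiently small,*

$$
\hat w^k=\hat w_*^k+O(\rho\beta^{-k}),\qquad \mu_k=\ell^2\beta^k\big(1+O(\rho\beta^{-k})\big),
$$

*with all constants independent of $\ell$.*

*Proof.* Let $D_k$ be the derivative of $F(\cdot,0)$ at $\hat w_*^k$. Choose $1<\kappa'<\kappa<1/\beta$ with $(\kappa')^4$ above the spectral radius in Lemma 5.2. In the periodic family of norms

$$
|f|_k=\sum_{j\ge0}(\kappa')^{-j}\|D_{k+j-1}\cdots D_kf\|
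$$

we have $|D_kf|_{k+1}\le\kappa'|f|_k$.

Put $E_k=|\hat w^k-\hat w_*^k|_k$. If $\frac12\ell^2\beta^k\le\mu_k\le\ell^2$, then all entries of $\lambda$ are at most $2\rho\beta^{-k}$. While this holds and $E_k$, $\rho\beta^{-k}$ are small, smoothness gives a constant $L$ with

$$
E_{k+1}\le\kappa E_k+L\rho\beta^{-k},\qquad \Big|\log\frac{\mu_{k+1}}{\beta\mu_k}\Big|\le L(E_k+\rho\beta^{-k}).
$$

Since $E_0=0$, induction gives $E_k\le L\rho\beta^{-k}/(\beta^{-1}-\kappa)$. Summing the second inequality gives the estimate for $\mu_k$, which maintains the bounds assumed in the induction. ∎

### 5.3. Proof of Theorem 5.1

Along the four full unregularized steps, the ratios $x_i(\alpha)z_i(\alpha)/\mu(\alpha)$, $\alpha\in[0,1]$, have a positive minimum. Call it $2\gamma_0$.

For a positive multiple $K$ of four and $\Lambda\in[3\beta/2,2\beta]$, put

$$
\rho=\frac{n\ell\beta^K}{\gamma_d\|v\|\Lambda}. \tag{5.5}
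$$

Below, $o(1)$ denotes a quantity that tends to zero as $\ell+\beta^K\to0$, uniformly in $k$, $\Lambda$ and $\delta\in[0,\rho]$. We assume that $\epsilon$ and $\epsilon_d$ are at most a sufficiently small constant times $\ell^2\beta^K$. The last condition in (2.1) then reads $\gamma_d\|r_d\|\le n\mu$ along all steps considered.

*The first $K$ steps are full.* Since $\rho\beta^{-K}=O(\ell)$, Lemma 5.3 applies to the sequence of full steps up to index $K+1$. Along these steps $x_iz_i\ge\gamma\mu$ holds. The descent condition in step 4 holds because $\Delta x^T\Delta z=n(\mu_{k+1}-\beta\mu_k)=o(1)\mu_k$. Moreover, $\|(x,z)\|_1=1+o(1)\le\omega$.

By (2.2),

$$
r_p^{k+1}=-\delta\Delta y^k=O(\delta\mu_k/\ell)=o(1)\mu_k,\qquad r_d^{k+1}=\rho\Delta x^k=\rho\ell\big((u_{k+1}-u_k)v+o(1)\big).
$$

Thus the primal residual never restricts a step, and

$$
\frac{\gamma_d\|r_d^k\|}{n\mu_k}=\frac{\beta^{K-k}}{\Lambda}\big(|u_k-u_{k-1}|+o(1)\big).
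$$

For $1\le k<K$ this is at most $\beta(p+q)/\Lambda+o(1)\le0.95+o(1)$. For $k=K$ it equals $(q-p)/\Lambda+o(1)\le0.01+o(1)$. Since $r_d^0=0$ and the norm is convex, $\bar\alpha=1$ in iterations $0,\dots,K-1$.

Step 3 does not stop for $k\le K$. Indeed, on the orbit $\hat z_B$ changes in every step while $\bar x^T\hat z$ stays constant, so some $\hat z_i$ decreases. The corresponding $z_i(\alpha)$ vanishes at some $\alpha<1/(1-\beta)$. Therefore $\mu(\alpha^*)=(1-\alpha^*(1-\beta)+o(1))\mu_k=\Omega(\mu_k)$ for the perturbed steps.

*Step $K$ is cut short.* We have $u_{K-1}=q$, $u_K=p$ and $u_{K+1}=-q$. Along step $K$, uniformly for $\alpha\in[0,1]$,

$$
\frac{n\mu(\alpha)-\gamma_d\|r_d(\alpha)\|}{n\mu_K}=1-\alpha+\alpha\beta-\frac{(1-\alpha)(q-p)+\alpha(p+q)}{\Lambda}+o(1).
$$

The affine function on the right is positive at $0$ and negative at $1$. Let $\alpha_0$ be its zero, and put $m_0=1-\alpha_0+\alpha_0\beta$. Then $\bar\alpha=\alpha_0+o(1)$, and the new iterate satisfies

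$$
\gamma_d\|r_d\|=n\mu,\qquad r_d=-\rho\ell\big(\Lambda m_0v+o(1)\big),\qquad \mu=\Theta(\ell^2\beta^K). \tag{5.6}
$$

Its scaled version is within $o(1)$ of the point of $\mathcal M$ with

$$
u=p-\alpha_0(p+q),\qquad Q=(1-\theta)Q_0+\theta Q_1,\qquad \theta=\alpha_0\beta/m_0 .
$$

*No further step is possible.* The equation for $\alpha_0$ gives $\alpha_0(p+q)\le\Lambda m_0$. Hence $0\le p-u\le2\beta$ and $\theta S\le2\beta$. By convexity of $Q_0$, and directly for $Q_1$,

$$
-Q_0(u)\le qs+(2p+q)(p-u)\le4.6\beta,\qquad -\theta Q_1(u)\le(2p+q)\theta S\le4.3\beta .
$$

So $0<-Q(u)\le9\beta$. As $0.68<u<0.708$, the number $d$ in (5.4) satisfies

$$
-\beta d\ge u(1-u^2)/9>0.038,\qquad\text{whereas}\qquad \Lambda m_0\le2\beta\le0.02 .
$$

At the new iterate $\lambda=o(1)$, so the exact direction has $\rho\Delta x=\rho\ell(\beta d\,v+o(1))$. Together with (5.6), this gives $r_d^T(\rho\Delta x-r_d)>0$. By (2.2),

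$$
\|r_d(\alpha)\|>\|r_d\|=n\mu/\gamma_d>\epsilon_d\qquad\text{for all }\alpha>0 .
$$

Thus neither step 1 nor step 3 stops. Since step 5 cannot increase $\mu$, it forces $\alpha_d=0$.

By (5.6), $\mu$ then cannot decrease either, so $\alpha_p\,z^T\Delta x=0$. Using $v^T\hat z=0$ on $\mathcal M$, we find

$$
z^T\Delta x=z_B^T\Delta x_B+z_n\Delta x_n=(\beta-1+o(1))\mu\ne0 .
$$

Therefore $\alpha_p=0$ as well.

Finally, fix $\ell$ small and a multiple $K_0$ of four large enough for these conclusions to hold for all $K\ge K_0$. Put $\rho_0=n\ell\beta^{K_0-1}/(6\gamma_d\|v\|)$. For $K=K_0+4j$, the values (5.5) fill the interval $[3\rho_0\beta^{4j},4\rho_0\beta^{4j}]$. With $\ell$ fixed we have $\ell^2\beta^K=\Theta(\rho)$, which gives the stated condition on the tolerances and the size of $\mu$. ∎

## 6. Conclusions and outlook

Under Hypothesis 2.1, the termination theorem of [5] can be improved to a tolerance-independent bound on $\rho$ precisely when the optimal $x$ is unique, and on $\delta$ precisely when the optimal $z$ is unique. Otherwise the linear dependence on the tolerance is sharp. A constant factor then separates a logarithmic iteration bound from nontermination of the standard step rules.

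These are worst-case results in exact arithmetic, and the constants can be very large when the neighborhood is loose. They do not conflict with the experiments in [5]. The lower bounds use the fact that $\mathcal N$ compares $\mu$ with the residuals of the original problem. They do not apply to methods such as [3, 4], whose neighborhoods use the residuals of a proximal subproblem.

Theorem 4.2 holds for every centering parameter. Theorem 5.1 requires $\beta\le1/100$ and concerns one starting point and a sequence of intervals for $\rho$. We leave open whether failure from a fixed starting point also occurs for the value $\beta=0.1$ used in [5], and whether it can occur on an open set of starting points.
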